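# On the Global Convergence of Optimizing Persistent-Homology-Based Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topological loss is meant to give a filtration a prescribed persistence diagram. Such losses are neither convex nor smooth, and the known convergence guarantees stop at stationary points, where the topology may still be wrong. We prove convergence to a global minimum. Let the variables be the filtration values of $n$ cells, and let the ground truth prescribe a feasible Betti number in one degree. On every complex and from every initialization, projected gradient descent on the squared Wasserstein loss, with step size $1/4$, reaches loss $\epsilon$ within $8n/\epsilon$ iterations. For a general ground truth and a smoothed 1-Wasserstein loss, global convergence holds on every complex if and only if the ground truth intervals are nested. The proofs rest on a variational formula that describes persistence pairs as optimal Gaussian elimination orders. The formula also gives a loss on which overparameterized models converge linearly to the desired diagram.

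## 1 Introduction

Persistent homology summarizes the components, loops and voids of a filtered complex in a persistence diagram [9]. Topological losses compare this diagram with a desired one. They are used in image segmentation [7, 15], classifier regularization [5] and generative modelling [11]. Their purpose is to make the output have the right topology.

Whether gradient descent achieves this is not obvious. The gradient depends on a combinatorial *configuration*: the pairing of cells and the matching of the pairs with the ground truth. A step that helps for one configuration may lead to another, where the gain disappears. Zhang, Yao, Wang and Chen [22] raised the possibility that this oscillation takes exponential time.

Existing guarantees are local. For a regularized loss, Zhang et al. bound by $O(1/\epsilon)$ the time until one step changes the loss by at most $\epsilon$. Carrière et al. [3] show that limit points of stochastic subgradient descent are critical. Leygonie et al. [17] find approximately stationary points by gradient sampling. For semialgebraic functions in general, Lai and Song [16] prove convergence of the iterates, and Chzhen and Schechtman [6] prove stationarity rates. Nigmetov and Morozov [18] move a single diagram point exactly and combine such moves heuristically. See [4] for a survey. To our knowledge, no earlier result shows that gradient descent reaches a prescribed nonempty diagram from an arbitrary start.

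We prove such a result, in any one homology degree, when each cell has its own filtration value. For a prescribed Betti number, the Wasserstein losses of all iterates sum to at most $8n$. The theorem also covers the regularized loss of [22], and it tolerates an arbitrary supervision term. We then characterize the diagrams for which global convergence holds. Finally, we show that global minimization becomes NP-hard if the diagram is arbitrary, or if only vertex values are free.

## 2 Background: Persistent Homology

**Filtrations.** Fix a finite simplicial or cubical complex $K$, a coefficient field and a degree $k$. Let $\partial$ be the boundary matrix whose *rows* are the $k$-cells and whose *columns* are the $(k+1)$-cells. Let $n$ be the total number of rows and columns, and let $r=\operatorname{rank}\partial$. The finite part of the degree-$k$ diagram depends only on the values of these cells. Our search space is the polytope
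$$\mathcal F=\{f\in[0,1]^n:\ f(\sigma)\le f(\tau)\text{ whenever the row }\sigma\text{ is a face of the column }\tau\}.$$
Lower cells get value $0$ and higher cells get value $1$. The Euclidean projection $\Pi$ onto $\mathcal F$ is an isotonic regression, computable in polynomial time.

**Computation and persistence pairs.** Sort the rows by value, and likewise the columns, breaking ties arbitrarily. Write $\prec$ for these orders. Matrix reduction yields $r$ disjoint *persistence pairs* $(\sigma,\tau)$. They are characterized by the following rank property [8]:

> For every row $\sigma$ and column $\tau$, the number of pairs in the submatrix with rows $\succeq\sigma$ and columns $\preceq\tau$ equals the rank of that submatrix.

This defines pairs for any matrix with ordered rows and columns, and in particular for any $f\in\mathbb R^n$. The pairs do not change when a multiple of a column is added to a later column, or a multiple of a row to an earlier row.

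A pair has birth $b=f(\sigma)$, death $d=f(\tau)$ and persistence $\ell=d-b$. The multiset of points $(b,d)$ and the values of the unpaired cells do not depend on tie-breaking. The diagram $\operatorname{Dgm}(f)$ consists of the points with $\ell>0$. We also keep the pairs with $\ell=0$, as in the verbose barcode of [21].

**Distance between diagrams.** The Wasserstein distance $\mathrm d_q$ is the $q$-th root of the least cost of a partial matching. Matching $(b,d)$ with $(b',d')$ costs $|b-b'|^q+|d-d'|^q$. An unmatched point costs $2^{1-q}\ell^q$.

## 3 Main Result: Global Convergence Rate of Topological Losses

### 3.1 The loss and its rationale

The ground truth $\operatorname{Dgm}^*$ has $B$ points. We assume $1\le B\le r$, since no filtration has more than $r$ finite points. Number them $(b_a^*,d_a^*)$ for $r-B<a\le r$, with $0\le b_a^*<d_a^*\le1$.

We call $\operatorname{Dgm}^*$ *nested* if the intervals $[b_a^*,d_a^*]$ form a chain under inclusion. In that case we number them from the smallest to the largest. Two common ground truths are nested:

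- $B$ copies of $(0,1)$. This is the diagram of a binary mask, and it prescribes a Betti number [15, 22].
- The finite part of any degree-zero Vietoris–Rips diagram, because all its births are $0$.

A *configuration* of $f$ is an ordering $\pi=(p_1,\dots,p_r)$ of its pairs $p_a=(\sigma_a,\tau_a)$. For $a>r-B$, the pair $p_a$ is matched with $(b_a^*,d_a^*)$. The other pairs are unmatched. We may evaluate $\pi$ at any $g\in\mathbb R^n$, putting $b_a=g(\sigma_a)$, $d_a=g(\tau_a)$ and $\ell_a=d_a-b_a$.

**Definition 1 (Topological loss).** For $\lambda>0$ and $0\le\mu\le\lambda$, let
$$L_\pi(g)=\sum_{a>r-B}\left[(b_a-b_a^*)^2+(d_a-d_a^*)^2+\mu\ell_a^2\right]+\lambda\sum_{a\le r-B}\ell_a^2. \tag{1}$$
The loss $L(f)$ is the minimum of $L_\pi(f)$ over the configurations of $f$.

The choice $(\lambda,\mu)=(\frac12,0)$ is the *Wasserstein loss*. The choice $\mu=\lambda$ is the restoration cost plus quadratic total persistence of [22].

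Each ground truth point is matched with an actual pair, possibly of zero persistence. A match with an abstract diagonal point would give no gradient, so a constant filtration could never move. With our convention, the Wasserstein loss is an upper bound for $\mathrm d_2(\operatorname{Dgm}(f),\operatorname{Dgm}^*)^2$.

### 3.2 Optimization algorithm and convergence rate

**Algorithm 1.** Given $f_0\in\mathcal F$ and a step size $\eta$, repeat for $t=0,1,\dots$:

1. Compute the persistence pairs of $f_t$.
2. Compute a configuration $\pi_t$ minimizing $L_\pi(f_t)$.
3. Set $f_{t+1}=\Pi\big(f_t-\eta\nabla L_{\pi_t}(f_t)-\eta e_t\big)$.

For the objective $L_{supv}+\lambda_{topo}L$, take $e_t=\nabla L_{supv}(f_t)/\lambda_{topo}$. Without supervision, $e_t=0$.

We need one tie-breaking rule. A pair $(\sigma',\tau')$ lies *inside* $(\sigma,\tau)$ if $\sigma'\succ\sigma$ and $\tau'\prec\tau$. A configuration is *inside-out* if each pair is listed after all pairs inside it. In Theorems 2 and 3(i), some optimal configuration is inside-out, and line 2 chooses such a configuration.

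**Theorem 1 (Main Theorem, informal).** *If the ground truth prescribes a Betti number, Algorithm 1 without supervision comes within $\epsilon$ of the global minimum in $O(n/\epsilon)$ iterations. It does so from every initialization, with a constant step size.*

The difficulty is that a step may not reduce $L$. For instance, it may raise a death cell past an unpaired cell, which then takes over its role. We add terms to $L$ that record this hidden progress. Updating the configuration never increases the resulting potential.

## 4 A Complete Version of the Main Theorem

Put $\Lambda=2+4\lambda$, $\kappa=\min\{2,4\lambda\}$ and $L^*=B\mu/(1+2\mu)$.

**Theorem 2.** *Let $\operatorname{Dgm}^*$ consist of $B\le r$ copies of $(0,1)$, and let $0<\eta\le1/\Lambda$. Then $\inf_{\mathcal F}L=L^*$. For every $f_0\in\mathcal F$, all vectors $e_t\in\mathbb R^n$ and every $T$,*
$$\sum_{t<T}\big(L(f_t)-L^*\big)\le\frac{\Lambda}{\kappa}\left(\frac n\eta+\sqrt n\sum_{t<T}\|e_t\|\right). \tag{2}$$
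*In particular, for the Wasserstein loss with $\eta=\frac14$ and $e_t=0$, we have $\sum_{t\ge0}L(f_t)\le8n$.*

The proof uses four lemmas. The first two concern Gaussian elimination.

To *pivot* on a nonzero entry $(\sigma,\tau)$, clear the rest of row $\sigma$ by adding multiples of column $\tau$ to the other columns. Then delete row $\sigma$ and column $\tau$. The result is the Schur complement, so the operation is symmetric in rows and columns.

A *pivot sequence* is a list $(\sigma_1,\tau_1),\dots,(\sigma_r,\tau_r)$ of successive pivots of $\partial$. Equivalently, for every $a$, the minor on $\sigma_1,\dots,\sigma_a$ and $\tau_1,\dots,\tau_a$ is nonzero. This notion does not depend on any filtration.

Given orders on the rows and columns, a pivot is *apparent* if, in the current matrix, it is the last nonzero entry of its column and the first nonzero entry of its row. The next lemma is essentially known from work on apparent and shallow pairs [1, 10].

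**Lemma 1 (Apparent pivots).** *A pivot sequence whose pivots are all apparent lists the persistence pairs. Every inside-out configuration is such a sequence.*

*Proof.* An apparent pivot is isolated by adding its column to later columns and its row to earlier rows. These operations preserve the pairs. Hence the pivot is a pair, and the Schur complement has exactly the remaining pairs. This gives the first claim by induction.

Now let $(\sigma,\tau)$ be a pair with no pair inside it. The submatrix with rows $\succeq\sigma$ and columns $\preceq\tau$ has rank one. It has rank zero once either row $\sigma$ or column $\tau$ is removed. So $(\sigma,\tau)$ is its only nonzero entry, and is an apparent pivot. Pivot on it and continue. ∎

Say that $\pi'$ *dominates* $\pi$ if, for every $a$, every row $\sigma$ and every column $\tau$,
$$\#\{i\le a:\sigma_i'\succeq\sigma\}\ge\#\{i\le a:\sigma_i\succeq\sigma\},\qquad \#\{i\le a:\tau_i'\preceq\tau\}\ge\#\{i\le a:\tau_i\preceq\tau\}.$$
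This relation is transitive.

**Lemma 2 (Domination).** *For any orders on the rows and columns, every pivot sequence is dominated by an ordering of the persistence pairs.*

*Proof.* Given a pivot sequence, keep its columns $\tau_1,\dots,\tau_r$ and choose new rows. At step $a$, pivot on the last nonzero entry of the current column $\tau_a$, and call its row $\sigma_a'$. Such an entry exists because the original columns $\tau_1,\dots,\tau_a$ are independent.

Pad the first $a$ pivot columns with zeros in the deleted rows. They form a basis of the span of the original columns $\tau_1,\dots,\tau_a$. Their last nonzero entries lie in the distinct rows $\sigma_1',\dots,\sigma_a'$. Therefore the submatrix of $\partial$ on these columns and the rows $\succeq\sigma$ has rank $\#\{i\le a:\sigma_i'\succeq\sigma\}$. The rows $\sigma_1,\dots,\sigma_a$ are independent on these columns, so this rank is at least $\#\{i\le a:\sigma_i\succeq\sigma\}$. Thus the new sequence dominates the old one.

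Symmetrically, we may keep the rows and pivot on first nonzero entries.

Let $\operatorname{pos}$ denote position in the order. Among the pivot sequences dominating the given one, take one that maximizes
$$\sum_{a=1}^r\sum_{i\le a}\big(\operatorname{pos}\sigma_i-\operatorname{pos}\tau_i\big).$$
If either operation changed this sequence, the sum would strictly increase. So all its pivots are apparent, and Lemma 1 applies. ∎

Each of the two operations is Gale's greedy algorithm for a flag matroid [2, 12].

Call functions $u_1,\dots,u_{r+1}$ and $v_1,\dots,v_{r+1}$ on an interval $I$ *ordered costs* if every $u_{a+1}-u_a$ is nondecreasing and every $v_{a+1}-v_a$ is nonincreasing. For $g\in I^n$, define
$$C_\pi(g)=\sum_{a=1}^r\big[u_a(b_a)+v_a(d_a)\big]+\sum_{\text{rows }\sigma\notin\pi}u_{r+1}(g(\sigma))+\sum_{\text{columns }\tau\notin\pi}v_{r+1}(g(\tau)).$$

**Lemma 3 (Variational formula).** *For ordered costs and every $g\in I^n$,*
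$$\min_{\pi\text{ a configuration of }g}C_\pi(g)=\min_{\pi\text{ a pivot sequence}}C_\pi(g). \tag{3}$$
*The minimum is attained by an inside-out configuration of $g$.*

*Proof.* The row terms of $C_\pi(g)$ add up to
$$\sum_{\text{all rows }\sigma}u_{r+1}(g(\sigma))-\sum_{a=1}^r\sum_{i\le a}(u_{a+1}-u_a)(g(\sigma_i)).$$
This cannot increase when $\pi$ is replaced by a dominating sequence. The same holds for the column terms. So Lemma 2 gives "$\le$" in (3).

Conversely, take an optimal configuration. Suppose that $p_j$ lies inside $p_a$ with $a<j$. Then $b_j\ge b_a$ and $d_j\le d_a$. Exchanging the two pairs changes the cost by
$$(u_j-u_a)(b_a)-(u_j-u_a)(b_j)+(v_j-v_a)(d_a)-(v_j-v_a)(d_j)\le0.$$
The exchange increases $\sum_a a\operatorname{pos}\tau_a$. After finitely many exchanges we have an optimal inside-out configuration, which is a pivot sequence by Lemma 1. ∎

The index set on the right of (3) does not depend on $g$. Hence *an inside-out configuration of one filtration gives an upper bound at every other filtration*. Special cases with linear costs are the known descriptions of births and deaths by optimal spanning acycles [14, 20].

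**Lemma 4 (Projection).** *Let $g=\Pi(h)$. Then $g(\sigma)\le h(\sigma)$ for each row with $h(\sigma)\ge0$, and $g(\tau)\ge h(\tau)$ for each column with $h(\tau)\le1$.*

*Proof.* Otherwise, reset the offending coordinate of $g$ to its value in $h$. This lowers a row or raises a column within $[0,1]$. The result lies in $\mathcal F$ and is closer to $h$, a contradiction. ∎

**Proof of Theorem 2.**

*Step 1: the potential.* Put $\nu=\lambda-\mu$ and $Q(b,d)=b^2+(1-d)^2-\nu(d-b)^2$. Then
$$L(f)=\lambda\sum_{\text{all pairs}}\ell^2+\min_{|S|=B}\sum_{p\in S}Q(p),$$
where $S$ ranges over sets of pairs. Enlarging an interval within $[0,1]$ does not increase $Q$. So the exchanges in Lemma 3 produce an optimal inside-out configuration for $L$ as well.

Let $U(g)$ be the sum of $g(\sigma)$ over the unpaired rows of $g$, plus the sum of $1-g(\tau)$ over its unpaired columns. Let $M=2+2\lambda$ and $o=(\frac12,\dots,\frac12)\in\mathcal F$. Define
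$$\Psi(g)=\min_{|S|=B}\sum_{p\in S}Q(p)+MU(g)+2\lambda\|g-o\|^2 .$$

*Step 2: updating the configuration never increases the potential.* Fix $t$. Re-sort the matched pairs of $\pi=\pi_t$ by increasing persistence, with ties sorted by death cell. This keeps $\pi$ inside-out and does not change $L_\pi$. Let $w_a\in[0,1]$ be the persistence of $p_a$ in $f_t$. Use the following costs on $[0,1]$.

| Index | $u_a(x)$ | $v_a(y)$ |
|---|---|---|
| $a\le r-B$ | $0$ | $0$ |
| $r-B<a\le r$ | $x^2+2\nu w_ax+\nu w_a^2$ | $(1-y)^2-2\nu w_ay$ |
| $a=r+1$ | $Mx$ | $M(1-y)$ |

As $a$ grows, $u_a'$ increases from $0$ to $M$ and $v_a'$ decreases from $0$ to $-M$. So the costs are ordered. For a matched pair,
$$u_a(b)+v_a(d)=Q(b,d)+\nu(\ell-w_a)^2\ge Q(b,d).$$
Put $\Psi_t(g)=C_\pi(g)+2\lambda\|g-o\|^2$. Since $\pi$ is a pivot sequence, Lemma 3 gives
$$\Psi(g)\le\Psi_t(g)\quad\text{for all }g\in\mathcal F,\qquad\Psi(f_t)=\Psi_t(f_t). \tag{4}$$
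On $[0,1]^n$, every partial derivative of $\Psi_t$ has absolute value at most $M+2\lambda=\Lambda$.

*Step 3: the gradient step.* Let $h=f_t-\eta\nabla L_\pi(f_t)$. Unpaired cells do not move, and distinct pairs use distinct coordinates. Describe a pair by $\ell$ and $m=(b+d-1)/2$. Then
$$b^2+(1-d)^2=2m^2+\tfrac12(1-\ell)^2,\qquad(b-\tfrac12)^2+(d-\tfrac12)^2=2m^2+\tfrac12\ell^2.$$

An unmatched pair contributes $\lambda\ell^2$ to $L_\pi$ and $\lambda\ell^2+4\lambda m^2$ to $\Psi_t$. The step fixes $m$ and multiplies $\ell$ by $1-4\eta\lambda\in[0,1]$. So its contribution to $\Psi_t$ drops by at least $4\eta\lambda\cdot\lambda\ell^2$.

For a matched pair, put $\alpha=\frac12+\mu$ and $\ell^\circ=1/(1+2\mu)$. Its contribution to $L_\pi$ is
$$2m^2+\alpha(\ell-\ell^\circ)^2+L^*/B.$$
In particular $L\ge L^*$. Up to a constant, its contribution to $\Psi_t$ is
$$\Lambda m^2+\alpha(\ell-\ell^\circ)^2+\nu(\ell-w_a)^2 .$$
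The step starts from $\ell=w_a$. It multiplies $m$ by $1-2\eta$, and it multiplies $\ell-\ell^\circ$ by $1-\theta$, where $\theta=4\eta\alpha\in[2\eta,1]$. The first term drops by at least $2\eta\cdot2m^2$. Since $\theta(\alpha+\nu)=\eta\alpha\Lambda\le\alpha$, the other two together drop by
$$\theta\big(2\alpha-\theta(\alpha+\nu)\big)(w_a-\ell^\circ)^2\ge2\eta\,\alpha(w_a-\ell^\circ)^2 .$$
Summing over all pairs,
$$\Psi_t(h)\le\Psi(f_t)-\kappa\eta\big(L(f_t)-L^*\big). \tag{5}$$

*Step 4: the projection.* We first check that $h\in[0,1]^n$. Unmatched intervals shrink. For a matched pair, the new values of $b$ and $1-d$ are $(1-2\eta)b+2\eta\mu\ell$ and $(1-2\eta)(1-d)+2\eta\mu\ell$. Both are nonnegative, and so is the new persistence.

On the cube, $C_\pi$ is nondecreasing in row values and nonincreasing in column values. Lemma 4 therefore gives $C_\pi(\Pi h)\le C_\pi(h)$. Since $o\in\mathcal F$, we also have $\|\Pi h-o\|\le\|h-o\|$. Hence $\Psi_t(\Pi h)\le\Psi_t(h)$.

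The map $\Pi$ is nonexpansive, so $\|f_{t+1}-\Pi h\|\le\eta\|e_t\|$. Combining this with (4) and (5),
$$\Psi(f_{t+1})\le\Psi_t(f_{t+1})\le\Psi(f_t)-\kappa\eta\big(L(f_t)-L^*\big)+\Lambda\sqrt n\,\eta\|e_t\|.$$
Sum over $t<T$. By (4), $\Psi(f_0)-\Psi(f_T)\le\Psi_T(f_0)-\Psi_T(f_T)\le\Lambda n$. This proves (2). Taking $e_t=0$ shows that $\inf L=L^*$. ∎

**Remark 1 (The loss enforces the topology).** Use the Wasserstein loss with $\eta=\frac14$, and suppose the supervision gradients have norm at most $G$. Then the average of $L$ over $T$ iterates is at most
$$8n/T+2G\sqrt n/\lambda_{topo}.$$
The supervision may be nonconvex or stochastic. Suppose also that $\widetilde H_k(K)=0$, as for an image grid. The thresholds in $[0,1]$ whose sublevel set has reduced Betti number different from $B$ then have measure at most
$$\sum_{\text{matched}}(b+1-d)+\sum_{\text{unmatched}}\ell\le\sqrt{2rL}\le\sqrt{nL}.$$

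**Remark 2 (The factor $n$ is necessary).** Take the graph $K_{2,N}$ with $k=0$ and $B=1$, so that $n=3N+2$. Give value $\frac12$ to the $N$ edges at one of the two hubs, and $0$ to all other cells. Each step raises just one of these edges. The Wasserstein loss equals $\frac14$ for the first $N$ iterates.

## 5 General Ground Truth Diagrams

Throughout this section, $e_t=0$.

### 5.1 Global convergence holds exactly for nested diagrams

Let $\rho$ be the Huber function: $\rho(x)=x^2/(2\delta)$ for $|x|\le\delta$, and $\rho(x)=|x|-\delta/2$ otherwise. Replace (1) by
$$L_\pi(g)=\sum_{a>r-B}\big[\rho(b_a-b_a^*)+\rho(d_a-d_a^*)\big]+\sum_{a\le r-B}\ell_a. \tag{6}$$
The resulting loss is a smoothed 1-Wasserstein loss. It vanishes exactly when $\operatorname{Dgm}(f)=\operatorname{Dgm}^*$, and $\mathrm d_1(\operatorname{Dgm}(f),\operatorname{Dgm}^*)\le L(f)+B\delta$.

**Theorem 3.** *Run Algorithm 1 on the loss (6), with $0<\eta\le\delta\le1$.*

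*(i) If $\operatorname{Dgm}^*$ is nested, then on every complex with $r\ge B$ and from every $f_0\in\mathcal F$,*
$$\sum_{t\ge0}L(f_t)^2\le8n^2/\eta .$$

*(ii) If $\operatorname{Dgm}^*$ is not nested, then in every degree there are a complex and a filtration $f_0$ with the following properties for all small $\delta$. The minimum of $L$ is zero, but $f_0$ is a local minimum with positive loss. Started at $f_0$, the algorithm has $L(f_t)\ge L(f_0)$ for all $t$.*

In case (i), the choice $\eta=\delta=\epsilon/(2B)$ gives $\mathrm d_1\le\epsilon$ within $O(Bn^2/\epsilon^3)$ iterations, for any $\epsilon\le1$.

*Proof of (i).* Take the costs $(u_a(x),v_a(y))$ to be

- $(-x,\ y)$ for $a\le r-B$;
- $(\rho(x-b_a^*),\ \rho(y-d_a^*))$ for matched $a$;
- $(x,\ 1-y)$ for $a=r+1$.

They are ordered, because the intervals are nested and $\rho'$ is nondecreasing with values in $[-1,1]$. For a configuration of $g$, we have $C_\pi(g)=L_\pi(g)+U(g)$. So Lemma 3 provides an optimal inside-out configuration, and the minimum in (3) is $\Theta=L+U\in[0,n]$.

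Let $\pi=\pi_t$, $\xi=\nabla L_\pi(f_t)$ and $\Delta_t=f_{t+1}-f_t$. The projection satisfies
$$\eta\langle\xi,f_{t+1}-z\rangle\le\langle\Delta_t,z-f_{t+1}\rangle\quad\text{for all }z\in\mathcal F. \tag{7}$$
The gradient of $L_\pi$ is $1/\delta$-Lipschitz. Taking $z=f_t$ in (7) therefore gives $L_\pi(f_{t+1})\le L_\pi(f_t)-\|\Delta_t\|^2/(2\eta)$. By Lemma 4, the terms of $C_\pi$ for cells outside $\pi$ do not increase. Hence
$$\Theta(f_{t+1})\le C_\pi(f_{t+1})\le\Theta(f_t)-\|\Delta_t\|^2/(2\eta),$$
and so $\sum_t\|\Delta_t\|^2\le2\eta n$.

Pick $c$ in the smallest ground truth interval. Let $z$ put the matched pairs at their targets and every other cell at $c$. All its rows are at most $c$ and all its columns are at least $c$, so $z\in\mathcal F$. Also $L_\pi(z)=0$. Convexity of $L_\pi$, inequality (7) and $\|\xi\|\le\sqrt n$ give
$$L(f_t)\le\langle\xi,f_t-z\rangle\le\sqrt n\,\|\Delta_t\|+\sqrt n\,\|\Delta_t\|/\eta\le2\sqrt n\,\|\Delta_t\|/\eta .$$
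Square and sum. ∎

*Proof of (ii).* There are ground truth points $(b,d)$ and $(b',d')$ with $b<b'$ and $d<d'$. Choose them with $b'-b$ least. No ground truth birth lies strictly between $b$ and $b'$. Indeed, its death would be above $d$ or below $d'$, which would give a smaller gap. Fix $x_0$ with $b<x_0<\min\{b',d\}$.

Glue two $(k+1)$-simplices $\tau,\tau'$ along a $k$-face $\sigma$. Let $\sigma'$ be another $k$-face of $\tau$. Put
$$f_0(\sigma)=f_0(\sigma')=x_0,\qquad f_0(\tau)=d,\qquad f_0(\tau')=d'.$$
For each other ground truth point, add a disjoint $(k+1)$-simplex at its death value, with one $k$-face at its birth value. All remaining faces get value $0$. Then $r=B$. The loss becomes zero if we instead give $\sigma,\tau',\sigma',\tau$ the values $b,d,b',d'$.

Near $f_0$, the column $\tau$ is paired with the later of $\sigma,\sigma'$, and $\tau'$ with the earlier.

Consider matchings at $f_0$ with $|x|$ in place of $\rho(x)$. The natural matching sends $(x_0,d)$ to $(b,d)$, sends $(x_0,d')$ to $(b',d')$, and matches the rest exactly. It costs $b'-b$. We claim that it is the only optimal matching, up to equal ground truth points.

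Let $\varphi(x)=|\bar x-x_0|$, where $\bar x$ is the point of $[b,b']$ nearest to $x$. This function is 1-Lipschitz. Its sum over the ground truth births exceeds its sum over the current births by $b'-b$. So births alone cost at least $b'-b$, and an optimal matching preserves all deaths. For distinct $x,x'\notin(b,b')$ we have $|\varphi(x)-\varphi(x')|<|x-x'|$. So an optimal matching also preserves all births other than $x_0$. This proves the claim.

By continuity, only these matchings can be optimal for $f$ near $f_0$ and small $\delta$. The two special births then cost
$$b'-b-\delta+|f(\sigma)-f(\sigma')|.$$
All other terms are nonnegative and vanish at $f_0$. Thus $f_0$ is a local minimum with positive loss. The first step moves the two births to $x_0\pm\eta$, and the second moves them back. Nothing else moves. ∎

The absence of spurious local minima extends to every Wasserstein exponent. The proof is in Appendix B.

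**Proposition 1.** *Let $\operatorname{Dgm}^*$ be nested, $q\ge1$ and $\lambda>0$. Let a matched pair cost $|b_a-b_a^*|^q+|d_a-d_a^*|^q$ and an unmatched pair cost $\lambda\ell_a^q$. Then every local minimum of the resulting loss on $\mathcal F$ has loss zero.*

### 5.2 An exact distance formula and overparameterized models

Let $\operatorname{Dgm}^*$ be nested, and pick $c$ in its smallest interval. For $a\le r-B$, put $b_a^*=d_a^*=c$. For a sequence $\pi$, let $z_\pi$ have value $b_a^*$ on $\sigma_a$, value $d_a^*$ on $\tau_a$, value $0$ on the other rows and value $1$ on the other columns. Define the *completed loss* $\bar L$ and the set $Z$ by
$$\bar L(g)=\min_{\pi\text{ a configuration of }g}\|g-z_\pi\|^2,\qquad Z=\{z_\pi:\pi\text{ a pivot sequence}\}.$$
Evaluating $\bar L$ takes one persistence computation and one assignment problem.

**Theorem 4.** *For every $g\in\mathbb R^n$, we have $\bar L(g)=\operatorname{dist}(g,Z)^2$. Every element of $Z$ is a filtration with diagram $\operatorname{Dgm}^*$.*

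*Proof.* Put $(b_{r+1}^*,d_{r+1}^*)=(0,1)$. The costs $(x-b_a^*)^2$ and $(y-d_a^*)^2$ are ordered, so the identity is (3). For $z\in Z$, all rows are at most $c$ and all columns are at least $c$, so $z\in\mathcal F$. The identity gives $\bar L(z)=0$, which determines the diagram. ∎

**Corollary 1.** *(a) Let $\operatorname{Dgm}^*$ be nested. In line 2 of Algorithm 1, choose an inside-out configuration that is optimal for $\bar L$. In line 3, use the Wasserstein case of (1) with $\eta=\frac12$. Then*
$$\sum_{t\ge0}\mathrm d_2(\operatorname{Dgm}(f_t),\operatorname{Dgm}^*)^2\le n.$$

*(b) Let $E:\mathbb R^r\to\mathbb R$ be convex and $G$-Lipschitz. Consider the loss $E(\ell_1,\dots,\ell_r)$, where the pairs are sorted by increasing persistence and then by death cell. Run projected subgradient descent with $\eta=\sqrt{n/(2T)}/G$. The average loss of the first $T$ iterates is within $G\sqrt{2n/T}$ of the global minimum on $\mathcal F$.*

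*(c) Let $\operatorname{Dgm}^*$ be nested, let $W\mapsto f_W\in\mathbb R^n$ be a model, and put $D_0=\bar L(f_{W_0})^{1/2}$. On the ball of radius $4D_0/s_0$ about $W_0$, suppose that the Jacobian $J$ is $H$-Lipschitz and that the eigenvalues of $JJ^\top$ lie in $[s_0^2,s_1^2]$, where $s_0>0$. Run gradient descent on $\bar L(f_W)$ with optimal inside-out configurations and $\eta\le\min\{1/(2s_1^2),1/(4HD_0)\}$. Then*
$$\mathrm d_2\big(\operatorname{Dgm}(\Pi f_{W_t}),\operatorname{Dgm}^*\big)\le\bar L(f_{W_t})^{1/2}\le(1-\eta s_0^2/2)^tD_0 .$$

The hypothesis in (c) is the usual Jacobian condition for overparameterized least squares [19]. The proofs are in Appendix A.

### 5.3 Limits of global optimization

**Theorem 5.** *With coefficients in $\mathbb Z/2$, the following problems are NP-hard.*

*(i) Given a connected graph and $B$, let each edge take the larger of its two vertex values. For the degree-zero Wasserstein loss to $B$ copies of $(0,1)$, distinguish minimum $0$ from minimum at least $\frac14$.*

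*(ii) Given a 2-complex and a degree-one ground truth of $r$ disjoint intervals, distinguish whether some $f\in\mathcal F$ realizes it, or every $f\in\mathcal F$ has bottleneck distance at least $1/(4r)$ from it.*

The proof is in Appendix C. Unless P = NP, a polynomial guarantee on all complexes therefore extends neither to vertex variables nor to arbitrary diagrams.

## 6 Conclusion

With one variable per cell, gradient descent on a topological loss reaches a prescribed Betti number at rate $O(n/\epsilon)$, however often the configuration changes. Nestedness determines exactly which diagrams the smoothed 1-Wasserstein loss always reaches.

Two cases remain open. For the quadratic loss with a general nested diagram and its own optimal matching, we exclude spurious local minima but prove no rate. For nonlinear models, our rate concerns the completed loss rather than the original one.

## Appendix A. Proof of Corollary 1

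Let $\pi$ be an inside-out configuration of the current point $f$ that is optimal for $\bar L$. By Lemma 1 and Theorem 4, $z=z_\pi$ is a nearest point of $Z$ to $f$. Since $z\in\mathcal F$, projecting onto $\mathcal F$ does not increase distances to $z$.

**(a)** The point $h=f-\frac12\nabla L_\pi(f)$ has each matched pair at its target and each unmatched pair collapsed to its midpoint. Hence $\|h-z\|^2=\|f-z\|^2-L_\pi(f)$. Therefore
$$\bar L(f_{t+1})\le\bar L(f_t)-L_{\pi_t}(f_t).$$
Now sum, using $\mathrm d_2^2\le L_{\pi_t}(f_t)$ and $\bar L(f_0)\le n$.

**(b)** Let $\ell^*$ minimize $E$ on $\{0\le\ell_1\le\dots\le\ell_r\le1\}$. Define $Z$ using the intervals of lengths $\ell_a^*$ centred at $c=\frac12$. Those of length zero serve as the unmatched positions. By Theorem 4, $E(\ell^*)$ is the global minimum of the loss.

With $m$ as in Section 4, a pair in position $a$ contributes $2m^2+\frac12(\ell-\ell_a^*)^2$ to $\|f-z_\pi\|^2$. So the sorted configuration is optimal for $\bar L$, by the rearrangement inequality. It is also inside-out.

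Let $\gamma\in\partial E(\ell)$. The step direction $\xi$ has entries $-\gamma_a$ on $\sigma_a$ and $\gamma_a$ on $\tau_a$. Thus $\|\xi\|^2\le2G^2$ and
$$\langle\xi,f-z\rangle=\langle\gamma,\ell-\ell^*\rangle\ge E(\ell)-E(\ell^*).$$
It follows that $\bar L(f_{t+1})\le\bar L(f_t)-2\eta\big(E(\ell)-E(\ell^*)\big)+2\eta^2G^2$. Sum over $t<T$ and insert the value of $\eta$.

**(c)** We adapt the least-squares argument of [19]. Write $D_t=\operatorname{dist}(f_{W_t},Z)$. Assume inductively that $D_t\le D_0$ and $\|W_t-W_0\|\le4(D_0-D_t)/s_0$. We may suppose $D_t>0$.

Let $f=f_{W_t}$, $J=J(W_t)$ and $R=\|J^\top(f-z)\|\in[s_0D_t,s_1D_t]$. The step $-2\eta J^\top(f-z)$ has length $2\eta R\le D_t/s_1$, so it stays in the ball. We have
$$\|(I-2\eta JJ^\top)(f-z)\|^2\le D_t^2-2\eta R^2 .$$
The Taylor remainder of the model has norm at most $2H\eta^2R^2\le\eta R^2/(2D_t)$. Consequently
$$D_{t+1}\le\|f_{W_{t+1}}-z\|\le D_t-\frac{\eta R^2}{2D_t}\le(1-\eta s_0^2/2)D_t .$$
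The middle bound also gives $2\eta R\le4(D_t-D_{t+1})/s_0$, which closes the induction. Finally, $\bar L(\Pi f)\le\bar L(f)$, and $\mathrm d_2^2\le\bar L$ on $\mathcal F$. ∎

## Appendix B. Proof of Proposition 1

Let $L(f)>0$. We construct a segment in $\mathcal F$ from $f$ on which the pairs stay fixed and the loss is below $L(f)$.

Put $I_a=[b_a^*,d_a^*]$, with $I_a=\{c\}$ for $a\le r-B$ as in Section 5.2, and $I_{r+1}=[0,1]$. Call a pair *idle* if it is unmatched and has zero persistence. Choose an optimal configuration $\pi$ and an index $j\ge r-B$, with $j$ as small as possible, such that:

- for every $a>j$, the interval of $p_a$ is $I_a$;
- for every $a\le j$, either $p_a$ is idle or its interval is contained in $I_{j+1}$.

The value $j=r$ qualifies. Also $j\ge1$, because $L(f)>0$.

If a pair with index above $j$ lies inside one with index at most $j$, both have interval $I_{j+1}$ and we exchange them. As in Lemma 3, the exchanges terminate. So we may assume this does not occur.

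**The endpoint.** Define $g$ from $f$ as follows. Keep $p_{j+1},\dots,p_r$ unchanged. Set the unpaired rows to $0$ and the unpaired columns to $1$. *Clamp* $p_1,\dots,p_j$, replacing each value by the nearest point of $I_j$. No term of $L_\pi$ increases. Some term strictly decreases, unless all non-idle pairs among $p_1,\dots,p_j$ already lie in $I_j$.

In that remaining case $j>r-B$, since $L(f)>0$. If $p_j$ lies inside some $p_a$ with $a<j$, exchange the two. This does not increase the cost:

- If $p_a$ is matched, use the exchange inequality in Lemma 3. It applies because $|x|^q$ is convex.
- If $p_a$ is unmatched, the matched interval moves closer to $I_j$ and the unmatched one becomes shorter.

Repeat until $p_j$ lies inside no earlier pair. By minimality of $j$, the interval of $p_j$ is not $I_j$. Define $g$ as before, but send $p_j$ to $(b_j^*,d_j^*)$ instead of clamping it.

In both cases, $L_\pi(g)<L_\pi(f)$.

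**The segment.** In $g$, every unclamped row is at or below the left end of $I_j$. Every unclamped column is at or above its right end. Clamping is monotone, so $g\in\mathcal F$.

List the clamped pairs by death cell, then $p_j$ if it was not clamped, and then the other pairs by death cell. This list is inside-out for $f$. By Lemma 1, it is a pivot sequence with apparent pivots.

Being apparent requires each pivot row to come after certain rows that are listed later or are unpaired. It requires each pivot column to come before certain such columns. The corresponding weak inequalities between values hold for $f$. They also hold for $g$, by monotonicity of clamping and the position of the unclamped values. Hence they hold for $f_s=(1-s)f+sg$.

Break the ties of $f_s$ by the list: in reverse order for rows, with unpaired rows first, and in forward order for columns, with unpaired columns last. All pivots are then apparent, so $f_s$ has the same pairs as $f$. By convexity, $L(f_s)\le L_\pi(f_s)<L(f)$ for $0<s\le1$. ∎

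## Appendix C. Proof of Theorem 5

**(i)** We reduce from independent set in connected graphs. Given an independent set of size $B+1$, assign it value $0$ and all other vertices value $1$. The loss is zero.

Conversely, if the loss is below $\frac14$, each matched pair has $b<\frac12<d$. The sublevel set at $\frac12$ is then an induced subgraph with at least $B+1$ components. One vertex from each component gives an independent set.

**(ii)** Goaoc et al. [13, Proposition 7 of the arXiv version] show that the following question is NP-hard. Does a given 2-complex $K$ become collapsible after removing some $\tilde\chi(K)$ triangles? Here $\tilde\chi$ is the reduced Euler characteristic.

The answer is negative unless $K$ is connected and $H_1(K)=0$, which can be checked in polynomial time. So assume both. Then $K$ has $r+\tilde\chi(K)$ triangles. Take the ground truth
$$(b_a^*,d_a^*)=\Big(\frac{2a-1}{2r},\frac{2a}{2r}\Big),\qquad1\le a\le r.$$

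Suppose the answer is positive. Let the collapse remove the remaining triangles in the order $\tau_r,\dots,\tau_1$, through free edges $\sigma_r,\dots,\sigma_1$. Then $\sigma_a$ is not a face of $\tau_i$ for $i<a$. Give $\sigma_a$ the value $b_a^*$ and $\tau_a$ the value $d_a^*$. Give the other edges value $0$ and the other triangles value $1$, ordering those triangles last. This is a filtration. The last face of $\tau_a$ is $\sigma_a$, so these are the pairs and the ground truth is realized.

Conversely, suppose some filtration has bottleneck distance below $1/(4r)$ from the ground truth. No ground truth point can be matched with the diagonal. So the $r$ pairs can be numbered with $f(\tau_i)<f(\sigma_a)$ whenever $i<a$. In particular, $\sigma_a$ is not a face of such a $\tau_i$.

The minor on the paired rows and columns is therefore triangular. It is nonzero by Lemma 1, so $\sigma_a$ is a face of $\tau_a$. Remove the $\tilde\chi(K)$ unpaired triangles, and collapse $\tau_r,\dots,\tau_1$ through $\sigma_r,\dots,\sigma_1$. What remains is a connected graph with reduced Euler characteristic zero. It is a tree, and hence collapsible. ∎
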